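# A Short Proof of the Generic Strict Differentiability of Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Penot asserts that a finite infimum of lower semicontinuous functions on an open subset of an Asplund space is generically strictly differentiable, provided the derivatives of the nearly minimal functions satisfy a local boundedness condition and an equicontinuity condition. We give a short proof starting from the definition of an Asplund space. It uses no differentiability theorem for nonconvex Lipschitzian functions, no variational principle, no separable reduction and no weak\* compactness.

*Keywords:* Asplund space, generic, performance function, strict differentiability.

## 1 Introduction

Taking an infimum usually destroys differentiability, but the exceptional parameters often form a small set. Given a real normed space $W$, a nonempty set $X$ and a perturbation $f\colon W\times X\to\overline{\mathbb R}$, consider the *performance function*

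$$p(w):=\inf_{x\in X}f(w,x),\qquad w\in W.$$

The infimum need not be attained. Ekeland and Lebourg [2] obtained the generic differentiability of such functions when $W$ is a Banach space with a Fréchet smooth bump function; for extensions and related results, see [1], [11], [12], [13]. Penot [9, Theorem 5.5] proved generic *strict* differentiability in every Asplund space, under two conditions on the derivatives of the functions $f(\cdot,x)$ which are recalled in the next section. Our purpose is to give an elementary and complete proof of this theorem, which also contains the density result [9, Theorem 5.2].

The known argument has two parts. The first consists in finding a dense set of points at which $p$ is approximately subdifferentiable. In [9] these points come from Preiss' theorem [10] or, alternatively, from the density of subdifferentiability points [3], which rests on a smooth variational principle and a separable reduction. The earlier theorem of Fabian and Zhivkov [6], also obtained by separable reduction, would suffice. Closest to our approach is the work of Fabian, Loewen and Wang [4], who showed that in several genericity proofs Preiss' theorem can be replaced by a lemma of Fabian and Preiss [5] on $\varepsilon$-Fréchet differentiability. The second part, in [9], combines a stability criterion for approximate solutions, taken from earlier papers, with a study of the diameters and the convergence of several families of sets of derivatives.

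We shorten both parts. Only a one-sided estimate is needed in the first, and it can be obtained by minimizing a function on an interval. A single inequality, (3.1) below, shows that the maximal slope of $p$ is a convex function of the direction, and then turns a derivative of this convex function into an approximate subgradient of $p$. In the second part, the same minimization on an interval, applied to truncated functions, gives the stability that is needed. The families of sets of derivatives disappear: we work with the points near which $p$ is a linear form plus a function of small Lipschitz rate, and these form an open set by definition.

The general scheme and the estimate (4.1) are due to Ekeland and Lebourg. The idea that a nearly maximal slope in a direction of smoothness controls all other directions is also known; see [5], [7], [8], [10]. Our contribution is the reduction of the whole proof to the few steps below. Apart from the definition of an Asplund space, they use only the attainment of minima on compact intervals, the mean value theorem, the completeness of $W^*$ and Baire's theorem.

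Section 2 contains the assumptions and two lemmas. Approximate subgradients are produced in section 3 and exploited in section 4. The theorem is proved in section 5.

The open ball with center $u$ and radius $r$ is denoted by $B(u,r)$, and we discard the trivial case $W=\{0\}$. A function $g$ is *$c$-Lipschitzian* on a set if $|g(v)-g(w)|\le c\|v-w\|$ there. It is *strictly differentiable* at $u$, with derivative $u^*\in W^*$, if for each $\varepsilon>0$ the function $g-u^*$ is $\varepsilon$-Lipschitzian on some neighborhood of $u$. We shall often use the fact that an infimum of $c$-Lipschitzian functions which is finite at one point is $c$-Lipschitzian.

## 2 Preliminaries

Throughout, $W_0$ is an open subset of $W$, and each function $f_x:=f(\cdot,x)$ is lower semicontinuous on $W_0$ with values in $\mathbb R\cup\{+\infty\}$ there. For a point $u\in W_0$ at which $p$ is finite and for $\alpha>0$, put

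$$S(u,\alpha):=\{x\in X: f_x(u)\le p(u)+\alpha\}.$$

The conditions at such a point $u$ are those of [9, Corollary 4.4], whose labels we keep:

**(e$'_s$)** to each $\varepsilon>0$ correspond $\alpha,\eta>0$ such that $\|Df_x(v)-Df_x(u)\|\le\varepsilon$ for all $x\in S(u,\alpha)$ and $v\in B(u,\eta)$;

**(f)** there are $\theta>0$, $c\ge0$ and a neighborhood $V$ of $u$ such that, whenever $v\in V$ and $x\in X$ satisfy $f_x(v)\le p(u)+\theta$, the function $f_x$ is differentiable at $v$ and $\|Df_x(v)\|\le c$.

All the constants may depend on $u$, and those in (e$'_s$) may be decreased at will. The derivatives $Df_x(v)\in W^*$ may be understood in the sense of Fréchet or merely in the sense of Gâteaux.

We start with a classical one-sided form of Rolle's argument.

**Lemma 2.1** *Let $g$ be a real-valued lower semicontinuous function on a convex set $U\subset W$. Suppose $w,\,w+\sigma h\in U$ and $g(w+\sigma h)-g(w)>\mu\sigma$, where $\sigma>0$ and $\mu\in\mathbb R$. Then there are $v\in U$ and $\tau>0$ such that*

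$$v+th\in U\quad\text{and}\quad g(v+th)-g(v)\ge\mu t\qquad\forall t\in[0,\tau].$$

**Proof** The function $t\mapsto g(w+th)-\mu t$ attains its minimum over $[0,\sigma]$ at some $t_0$. Its value at $\sigma$ exceeds its value at $0$, so $t_0<\sigma$. Take $v:=w+t_0h$ and $\tau:=\sigma-t_0$. ∎

The next lemma plays the role of [9, Proposition 2.3 and Corollary 3.1].

**Lemma 2.2** *Suppose $p(u)$ is finite and* (f) *holds at $u$. Then $p$ is Lipschitzian near $u$, and for each $\alpha>0$ one has*

$$p(w)=\inf_{x\in S(u,\alpha)}f_x(w)\tag{2.1}$$

*for all $w$ in some neighborhood of $u$.*

**Proof** We may take for $V$ an open ball centered at $u$ and contained in $W_0$. Put $\lambda:=p(u)+\theta$ and $g_x:=\min(f_x,\lambda)$. We claim that every $g_x$ is $c$-Lipschitzian on $V$. Otherwise there are $w,\,w+h\in V$ and $\mu$ with

$$g_x(w+h)-g_x(w)>\mu>c\|h\|.$$

Lemma 2.1 gives $v\in V$ such that $g_x(v+th)\ge g_x(v)+\mu t$ for small $t>0$. Since $\mu>0$ and $g_x\le\lambda$, this forces $g_x(v)<\lambda$, hence $f_x(v)=g_x(v)<\lambda$. So (f) applies at $v$. As $f_x\ge g_x$, we get $\langle Df_x(v),h\rangle\ge\mu>c\|h\|$, a contradiction.

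Thus $\min(p,\lambda)=\inf_x g_x$ is $c$-Lipschitzian on $V$. It is less than $\lambda$ at $u$, so it coincides with $p$ near $u$.

It suffices to prove (2.1) for $\alpha\le\theta$. If $x\notin S(u,\alpha)$, then $g_x(u)\ge p(u)+\alpha$. Hence, for $w$ in a neighborhood of $u$ which does not depend on $x$,

$$f_x(w)\ge g_x(w)\ge p(u)+\alpha-c\|w-u\|\ge p(w)+\alpha/2.$$

Such indices $x$ can therefore be omitted from the infimum defining $p(w)$. ∎

**Remark** The existence of the derivatives in (e$'_s$) is not an additional assumption. If $x\in S(u,\theta/2)$, $v\in V$ and $c\|v-u\|<\theta/2$, then $g_x(v)<\lambda$, so that $f_x$ is differentiable at $v$ by (f).

## 3 Approximate Subdifferentiability of Lipschitzian Functions

Following [2], we say that $u^*\in W^*$ is an *$\varepsilon$-support* of a function $g$ at $u$ if, for some $r>0$,

$$g(u+w)-g(u)\ge\langle u^*,w\rangle-\varepsilon\|w\|\qquad\text{whenever }\|w\|\le r.$$

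A Banach space is an *Asplund space* if each continuous convex function on an open convex subset is Fréchet differentiable on a dense $\mathcal G_\delta$ subset of its domain. The following statement is a special case of the theorem of [6]. Its proof needs just one point of differentiability of one convex function.

**Proposition 3.1** *Let $g$ be $c$-Lipschitzian on a nonempty open convex subset $U$ of an Asplund space $W$, and let $\varepsilon>0$. Then $g$ has an $\varepsilon$-support at some point of $U$.*

**Proof** Consider the maximal slope of $g$ in the direction $h\in W$:

$$s(h):=\sup\Big\{\frac{g(w+th)-g(w)}{t}:\ t>0,\ w\in U,\ w+th\in U\Big\}.$$

The function $s$ is positively homogeneous and $|s(h)|\le c\|h\|$.

Let $h\in W$ and $\mu<s(h)$. By Lemma 2.1 there are $u\in U$ and $\tau>0$ such that $u+th\in U$ and $g(u+th)-g(u)\ge\mu t$ for $t\in(0,\tau]$. If also $u+tk\in U$, the definition of $s$ gives $g(u+th)-g(u+tk)\le t\,s(h-k)$. Subtracting, we obtain

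$$g(u+tk)-g(u)\ge t\big(\mu-s(h-k)\big)\qquad\text{whenever } t\in(0,\tau],\ u+tk\in U.\tag{3.1}$$

We use this inequality twice. First, fix $k$ and take $t$ small. The left side of (3.1) is at most $t\,s(k)$, so $\mu\le s(h-k)+s(k)$. Letting $\mu$ increase to $s(h)$, we see that $s$ is subadditive. Hence $s$ is convex and $c$-Lipschitzian on $W$.

Since $W$ is an Asplund space, we may now choose for $h$ a point at which $s$ has a Fréchet derivative $u^*$. There is $\delta>0$ such that

$$s(h-k)\le s(h)-\langle u^*,k\rangle+\varepsilon\delta/2\qquad\text{whenever }\|k\|=\delta.$$

Take the $u$ and $\tau$ corresponding to this $h$ and to $\mu:=s(h)-\varepsilon\delta/2$. Decrease $\tau$ so that the closed ball with center $u$ and radius $\tau\delta$ lies in $U$. Then (3.1) yields

$$g(u+tk)-g(u)\ge\langle u^*,tk\rangle-\varepsilon\|tk\|\qquad\text{whenever } t\in(0,\tau],\ \|k\|=\delta.$$

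Every $w$ with $0<\|w\|\le\tau\delta$ is of the form $tk$, so $u^*$ is an $\varepsilon$-support of $g$ at $u$. ∎

## 4 Differentiability of the Performance Function

For a performance function, a one-sided estimate at a point propagates to a two-sided estimate on a neighborhood. Here $W$ may be any normed space. The proof joins the estimate of [2, Proposition 2.2] (see also [9, Lemma 5.1]) to the passage to the infimum in [9, Proposition 4.2].

**Proposition 4.1** *Suppose $p(u)$ is finite and* (e$'_s$), (f) *hold at $u$. If $\varepsilon>0$ and $u^*$ is an $\varepsilon$-support of $p$ at $u$, then $p-u^*$ is $4\varepsilon$-Lipschitzian near $u$.*

**Proof** Let $\alpha,\eta$ correspond to $\varepsilon$ in (e$'_s$). Choose $r\in(0,\eta)$ as in the definition of an $\varepsilon$-support, and then decrease $\alpha$ so that $\alpha\le\varepsilon r$.

Let $x\in S(u,\alpha)$ and $x^*:=Df_x(u)$. By the mean value theorem, $f_x-x^*$ is $\varepsilon$-Lipschitzian on $B(u,\eta)$. For $\|w\|=r$ we therefore have

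$$\langle u^*,w\rangle-\varepsilon r\le p(u+w)-p(u)\le f_x(u+w)-f_x(u)+\alpha\le\langle x^*,w\rangle+2\varepsilon r.\tag{4.1}$$

It follows that $\|u^*-x^*\|\le3\varepsilon$. So $f_x-u^*$ is $4\varepsilon$-Lipschitzian on $B(u,\eta)$ for every $x\in S(u,\alpha)$. By (2.1), the infimum of these functions equals $p-u^*$ near $u$. ∎

**Remark** The strict differentiability criterion of [9, Corollary 4.4] follows in the same way. Its additional hypothesis is that the sets $\{Df_x(u):x\in S(u,\alpha)\}$ converge to some $u^*$ as $\alpha\to0_+$. For small $\alpha$ this gives $\|u^*-x^*\|\le3\varepsilon$ directly, in place of (4.1), and the rest of the proof is unchanged.

## 5 Genericity Results

We can now prove Penot's theorem. The functions $f_x$ are not required to be bounded below, and they may take the value $+\infty$.

**Theorem 5.1** *Let $W_0$ be an open subset of an Asplund space $W$. Suppose each $f_x$ is lower semicontinuous on $W_0$, and that at every $u\in W_0$ the value $p(u)$ is finite and conditions* (e$'_s$), (f) *hold. Then the points of $W_0$ at which $p$ is strictly differentiable form a dense $\mathcal G_\delta$ subset of $W_0$.*

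**Proof** Since $f_x\ge p$, no $f_x$ takes the value $-\infty$ on $W_0$, so the preceding sections apply. For $n\ge1$ let

$$G_n:=\{u\in W_0:\ \text{for some }u^*\in W^*,\ p-u^*\text{ is }(1/n)\text{-Lipschitzian near }u\}.$$

This set is open by its definition. It is also dense. Indeed, by Lemma 2.2, every nonempty open subset of $W_0$ contains an open ball on which $p$ is Lipschitzian. By Proposition 3.1, $p$ has a $1/(4n)$-support at some point of this ball, and by Proposition 4.1 that point belongs to $G_n$. Baire's theorem shows that $G:=\bigcap_nG_n$ is a dense $\mathcal G_\delta$ subset of $W_0$.

Let $u\in G$, and for each $n$ choose $u_n^*$ such that $p-u_n^*$ is $(1/n)$-Lipschitzian near $u$. Taking differences, we get $\|u_n^*-u_m^*\|\le1/n+1/m$. Hence $(u_n^*)$ converges to some $u^*\in W^*$, and $\|u_n^*-u^*\|\le1/n$. Thus $p-u^*$ is $(2/n)$-Lipschitzian near $u$ for each $n$, which means that $p$ is strictly differentiable at $u$. Conversely, every point of strict differentiability belongs to all the sets $G_n$. ∎

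This is [9, Theorem 5.5]. It includes [9, Theorem 5.2], in which the functions $f_x$ are differentiable, hence continuous, on $W_0$.

The following standard example shows that the assumption on $W$ cannot be weakened within the class of Banach spaces.

**Example 5.1** Let $\varphi$ be a continuous convex function on an open convex subset of a Banach space $W$. Each point of its domain lies in an open ball $W_0$ on which $\varphi$ is $c$-Lipschitzian for some $c$. Take $X:=W_0$, choose a subgradient $x^*$ of $\varphi$ at each $x\in X$, and set

$$f(w,x):=-\varphi(x)-\langle x^*,w-x\rangle.$$

Then $p=-\varphi$ on $W_0$. Conditions (e$'_s$) and (f) hold because the $f_x$ are affine and $\|x^*\|\le c$. So if the conclusion of Theorem 5.1 holds in $W$ for all such perturbations, the points of strict differentiability of $\varphi$ are dense in its domain. They form a $\mathcal G_\delta$ set, by the last paragraph of the preceding proof, and therefore $W$ is an Asplund space.
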